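# Column-Wise Independence Costs at Most a Factor of Inverse Coverage in Partially-Observed Gaussian Variational Bayesian Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Nakajima, Sugiyama and Babacan showed that, in fully-observed variational Bayesian matrix factorization (VBMF), tightening matrix-wise independence to column-wise independence does not raise the minimum free energy. We extend their theorem to arbitrary linear observations, keeping Gaussian priors and Gaussian noise. Suppose that the model has $H$ components, and that at least a fraction $\rho$ of every row and every column is observed. We prove that every matrix-wise independent distribution can be replaced by a column-wise independent one with the same estimated matrix and at most $\min(H,1/\rho)$ times the free energy, where the normalizing constant of the noise is omitted. Full observation is the case $\rho=1$. Over all matrix sizes, neither $H$ nor $1/\rho$ can be replaced by a smaller constant. For $H\ge2$, we also identify all patterns of missing entries for which the loss is always zero. Finally, for patterns with equal row counts and equal column counts, we give an additive bound that is small when the pattern is a good expander and the factor means are incoherent.

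## 1 Introduction

Matrix factorization (MF) represents a matrix as a product of two factors with few columns. Its Bayesian treatment usually relies on the variational Bayesian (VB) approximation, for which two families of distributions are common. The first makes the two factors independent of each other [2, 7]. The second, called simpleVB, also makes the columns of each factor independent [13]. SimpleVB avoids storing and inverting a covariance matrix for every row, which matters most for large matrices with missing entries [6].

For a fully-observed matrix, the relation between the two families is known. The simpleVB problem has an analytic global solution [12], and Nakajima, Sugiyama and Babacan [10] proved that the larger family contains nothing better. The journal version [11] gives the full proof. In [10], the authors caution that their theorem may fail with missing entries, and they list missing entries and row-correlated priors as future work.

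Other results come close to this question without answering it. Ilin and Raiko [6] compare the two families on incomplete data experimentally. Seeger and Bouchard [14] use the fully-observed solution as a subroutine for more general likelihoods. Alquier, Ridgway and Chopin [1] give risk bounds for variational matrix completion. Margossian and Saul [8] bound the loss of a factorized approximation to a *Gaussian* target through a condition number. We know of no earlier bound between the two VBMF optima that holds for every pattern of missing entries.

This paper gives such a bound for Gaussian priors, Gaussian noise and arbitrary linear observations. The observations enter only through a number $\rho\in[0,1]$, which we call the *coverage*. With missing entries, $\rho$ is the smallest observed fraction of a row or a column. We show the following.

- Column-wise independence multiplies the free energy (without the noise normalizing constant) by at most $\min(H,1/\rho)$, for all data and all noise levels (Theorem 1). The theorem of [10] is the case $\rho=1$.
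- Both constants are optimal when the matrix size is unrestricted (Theorem 2).
- For $H\ge2$, a pattern of missing entries never incurs a loss if and only if it consists of disjoint complete blocks (Theorem 3).
- For regular patterns, the loss has an additive bound computable from the factor means (Theorem 4). For square Ramanujan patterns and incoherent means, this bound is $O(H^2/\rho)$ up to a logarithmic factor.

## 2 Formulation

We describe the model, and then the two approximations to be compared.

### 2.1 Probabilistic Matrix Factorization with Linear Observations

Let $A\in\mathbb R^{M\times H}$ and $B\in\mathbb R^{L\times H}$. Under the priors $p(A)$ and $p(B)$, the rows are independent with laws $\mathcal N(0,C_A)$ and $\mathcal N(0,C_B)$. Here $C_A=\mathrm{diag}(c_{a_h}^2)$ and $C_B=\mathrm{diag}(c_{b_h}^2)$ are positive definite. We observe

$$y_i=\langle N_i,BA^\top\rangle+\varepsilon_i,\qquad i=1,\dots,n,$$

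where the $N_i\in\mathbb R^{L\times M}$ are known, $\langle N,X\rangle=\mathrm{tr}(N^\top X)$, and the $\varepsilon_i$ are independent $\mathcal N(0,\sigma^2)$ variables.

Put $\|X\|_N^2=\sum_i\langle N_i,X\rangle^2$. After rescaling $N_i$, $y_i$ and $\sigma$ by a common factor, we may assume

$$\|X\|_N\le\|X\|_{\rm Fro}\quad\text{for all }X.\tag{1}$$

The **coverage** is the largest $\rho$ such that

$$\sum_iN_iN_i^\top\succeq\rho MI_L,\qquad\sum_iN_i^\top N_i\succeq\rho LI_M.\tag{2}$$

Taking traces and using (1) shows that $\rho\le1$. Two examples are of particular interest.

*Missing entries.* The $N_i$ are the matrices $e_le_m^\top$ for $(l,m)$ in a set $\Omega$, called the *pattern*. We write $Y_{lm}$ for the data and $\Omega_m=\{l:(l,m)\in\Omega\}$. The coverage is the smallest observed fraction of a row or a column.

*Row-correlated priors.* Suppose that the $h$-th columns of $A$ and $B$ have prior covariances $c_{a_h}^2\Psi_A$ and $c_{b_h}^2\Psi_B$. Substituting $A=\Psi_A^{1/2}A'$ and $B=\Psi_B^{1/2}B'$ gives our model, with $N_i$ replaced by $\Psi_B^{1/2}N_i\Psi_A^{1/2}$ and then rescaled. This substitution preserves both independence constraints below.

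### 2.2 Variational Bayesian Approximation

The free energy of a distribution $r(A,B)$ is

$$F(r)=\mathrm{KL}\big(r\,\|\,p(A)p(B)\big)+\frac1{2\sigma^2}\,\mathbb E_r\sum_i\big(y_i-\langle N_i,BA^\top\rangle\big)^2.$$

We have omitted the constant $\frac n2\log2\pi\sigma^2$, so $F\ge0$. Differences of free energies are unaffected by this convention. We consider only distributions with $F(r)<\infty$.

Let $r=r_A(A)r_B(B)$ be *matrix-wise independent*. Denote the means by $\widehat A$ and $\widehat B$, and their rows by $\alpha_m,\beta_l\in\mathbb R^H$. Put $\xi=A-\widehat A$ and $\eta=B-\widehat B$. The estimated matrix is $U(r)=\mathbb E_r BA^\top=\widehat B\widehat A^\top$.

The free energy splits as $F=F_0+D$, with nonnegative parts

$$F_0(r)=\frac1{2\sigma^2}\sum_i(y_i-\langle N_i,U(r)\rangle)^2+\tfrac12\mathrm{tr}(\widehat AC_A^{-1}\widehat A^\top)+\tfrac12\mathrm{tr}(\widehat BC_B^{-1}\widehat B^\top),$$

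$$D(r)=\mathrm{KL}(\xi\|p(A))+\mathrm{KL}(\eta\|p(B))+\frac{V_N(r)}{2\sigma^2}.$$

Here a random matrix inside KL stands for its law, and

$$V_N(r)=\mathbb E\|BA^\top-U(r)\|_N^2=\mathbb E\|\widehat B\xi^\top\|_N^2+\mathbb E\|\eta A^\top\|_N^2.\tag{3}$$

Thus $F_0$ is the maximum a posteriori objective at the means, and $D$ accounts for uncertainty. We define $V_{\rm Fro}$ in the same way with the Frobenius norm.

Replacing $r_A$ and $r_B$ by Gaussians with the same means and covariances preserves $U$, $F_0$ and $V_N$, and does not increase the KL terms. We therefore take $r$ to be Gaussian in all proofs.

For a $d\times d$ matrix $\Gamma\succ0$, let

$$g(\Gamma)=\mathrm{KL}(\mathcal N(0,\Gamma)\|\mathcal N(0,I))=\tfrac12(\mathrm{tr}\,\Gamma-\log|\Gamma|-d).$$

This function is convex and has compact sublevel sets. For $P\succeq0$,

$$\min_{\Gamma\succ0}\Big\{g(\Gamma)+\tfrac12\mathrm{tr}(P\Gamma)\Big\}=\tfrac12\log|I+P|.\tag{4}$$

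Compactness shows that $F$ attains its minimum over matrix-wise independent distributions. We call this minimum $F^{\rm VB}$.

### 2.3 SimpleVB Approximation

A distribution is *column-wise independent* if the $2H$ columns of $A$ and $B$ are mutually independent. The Gaussian replacement above preserves this property. The minimum over this family is also attained, and we call it $F^{\rm simple}$. Clearly $F^{\rm VB}\le F^{\rm simple}$.

We call a matrix-wise independent Gaussian *homogeneous* if its rows are independent, the rows of $A$ share one covariance $\Sigma_A$, and the rows of $B$ share one covariance $\Sigma_B$. It is column-wise independent when $\Sigma_A$ and $\Sigma_B$ are diagonal.

## 3 Cost of Column-Wise Independence under Linear Observations

Our main result applies to every matrix-wise independent distribution, whether or not it is optimal.

**Theorem 1** *Consider the model of Section 2.1, and let $\kappa=\min(H,1/\rho)$, with $\kappa=H$ if $\rho=0$. For every matrix-wise independent $r$, there is a column-wise independent Gaussian $r'$ such that $U(r')=U(r)$ and*

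$$F(r')\le F_0(r)+\kappa D(r)\le\kappa F(r).\tag{5}$$

*If $\rho>0$, then (5) with $1/\rho$ in place of $\kappa$ holds for a homogeneous $r'$ with diagonal $\Sigma_A$ and $\Sigma_B$.*

With incomplete observations, the rows have different posterior covariances, and in general no change of basis diagonalizes them all. The idea of the proof is to replace them by a single matrix that is small enough in every direction, but still has enough entropy. Lemma 2 obtains this matrix from convex duality. The problem then becomes a fully-observed one, to which Lemma 1 applies. Lemma 3 gives the factor $H$.

For $\tau>0$, define

$$R_\tau(r)=\mathrm{KL}\big(r\|p(A)p(B)\big)+\tfrac\tau2V_{\rm Fro}(r).$$

The first lemma is the theorem of [10, 11] with the estimated matrix held fixed. Its proof uses their idea of varying the basis of the latent space.

**Lemma 1** *For every homogeneous $r$, there is a homogeneous $r'$ with diagonal covariances such that $U(r')=U(r)$ and $R_\tau(r')\le R_\tau(r)$.*

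(Proof) Rescaling the columns of $A$ and $B$ by reciprocal factors, we may assume $C_A=C_B=C$. Put $S=\widehat A^\top\widehat A+M\Sigma_A$ and $T=\widehat B^\top\widehat B+L\Sigma_B$. On homogeneous distributions with $\widehat B\widehat A^\top=U(r)$,

$$2R_\tau=\mathrm{tr}(C^{-1}S)+\mathrm{tr}(C^{-1}T)-M\log|\Sigma_A|-L\log|\Sigma_B|+\tau\,\mathrm{tr}(ST)+\text{const}.$$

A minimizer exists, because the KL term has compact sublevel sets. The constraint does not involve the covariances, so every minimizer satisfies

$$\Sigma_A^{-1}=C^{-1}+\tau T,\qquad\Sigma_B^{-1}=C^{-1}+\tau S.\tag{6}$$

For invertible $G$, the map $(A,B)\mapsto(AG,BG^{-\top})$ preserves the constraint and $\mathrm{tr}(ST)$. Differentiating $R_\tau$ at $G=I$ gives $C^{-1}S-TC^{-1}=(M-L)I$, that is,

$$T=C^{-1}SC-(M-L)C.$$

Since $T$ is symmetric, $S$ commutes with $C^2$, and hence with $C$. Thus $T=S-(M-L)C$.

Choose an orthogonal $G$ that commutes with $C$ and diagonalizes $S$. It leaves $R_\tau$ unchanged, so it yields a minimizer with diagonal $S$ and $T$. By (6), this minimizer has diagonal covariances. □

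The next two proofs use Slater's theorem [3, Sections 5.2.3 and 5.9.1]. It states that the value of a strictly feasible convex program, with scalar or semidefinite constraints, equals the supremum of its Lagrange dual.

**Lemma 2** *Let $\rho>0$, and let $\xi$ be a centered Gaussian $M\times H$ matrix with nonsingular covariance. There is an $H\times H$ matrix $\Sigma\succ0$ such that*

*(a)* $M\,\mathrm{KL}(\mathcal N(0,\Sigma)\|\mathcal N(0,C_A))\le\rho^{-1}\mathrm{KL}(\xi\|p(A))$;

*(b)* $M\,\mathrm{tr}(\Sigma B^\top B)\le\rho^{-1}\mathbb E\|B\xi^\top\|_N^2$ *for every* $B\in\mathbb R^{L\times H}$;

*(c)* $M\Sigma\preceq\mathbb E\,\xi^\top\xi$.

(Proof) Replacing $\xi$ by $\xi C_A^{-1/2}$ and $B$ by $BC_A^{1/2}$, we may assume $C_A=I$. Let $\Gamma$ be the $MH\times MH$ covariance of $\xi$.

*Step 1: a trace inequality.* For $0\preceq\mathcal W\preceq I$ and $\mathcal Q\succeq0$,

$$\log|I+\mathcal W^{1/2}\mathcal Q\mathcal W^{1/2}|\ge\mathrm{tr}\big(\mathcal W\log(I+\mathcal Q)\big).\tag{7}$$

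This is a case of Jensen's trace inequality [5]. To check it, take an orthonormal eigenbasis $(u_j)$ of $\mathcal W^{1/2}\mathcal Q\mathcal W^{1/2}$, and put $v_j=\mathcal W^{1/2}u_j$. Since $\|v_j\|\le1$ and $\log(1+x)$ is concave and vanishes at zero,

$$\log(1+v_j^\top\mathcal Qv_j)\ge v_j^\top\log(I+\mathcal Q)v_j.$$

Summing over $j$ gives (7).

*Step 2: a covering inequality.* This step is a matrix analogue of Shearer's inequality [4]. Take finitely many $B_k\in\mathbb R^{L\times H}$ and $z_j\in\mathbb R^H$. Stack the $B_k$ and the $z_j^\top$ vertically into one matrix $\bar B$, and let $\Phi$ be the linear map $\xi\mapsto\bar B\xi^\top$.

On the target space of $\Phi$, define $\mathcal W$ by its quadratic form. This form is the sum of $\|\cdot\|_N^2$ over the blocks coming from the $B_k$, and of $\rho\|\cdot\|^2$ over the rows coming from the $z_j$. By (1), $0\preceq\mathcal W\preceq I$.

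The operator $\Phi\Phi^*$ is left multiplication by $\bar B\bar B^\top$. Hence $\log(I+\Phi\Phi^*)$ is left multiplication by $\Theta=\log(I+\bar B\bar B^\top)\succeq0$. Let $\Theta_k$ be the diagonal block of $\Theta$ belonging to $B_k$, and $\theta_j$ the diagonal entry belonging to $z_j$. By (2),

$$\mathrm{tr}\big(\mathcal W\log(I+\Phi\Phi^*)\big)=\sum_k\mathrm{tr}\Big(\Theta_k\sum_iN_iN_i^\top\Big)+\rho M\sum_j\theta_j\ge\rho M\,\mathrm{tr}\,\Theta.$$

We have $\mathrm{tr}\,\Theta=\log|I+\bar B^\top\bar B|$ and $|I+\Phi^*\mathcal W\Phi|=|I+\mathcal W^{1/2}\Phi\Phi^*\mathcal W^{1/2}|$. Applying (4), then (7), and then (4) again, we obtain

$$\begin{aligned}g(\Gamma)+\tfrac12\sum_k\mathbb E\|B_k\xi^\top\|_N^2+\tfrac\rho2\sum_j\mathbb E\|\xi z_j\|^2&\ge\tfrac12\log|I+\Phi^*\mathcal W\Phi|\\&\ge\rho M\min_{\Sigma\succ0}\Big\{g(\Sigma)+\tfrac12\mathrm{tr}(\Sigma\bar B^\top\bar B)\Big\}.\end{aligned}\tag{8}$$

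*Step 3: duality.* For nonzero $B_k$ and $z_j$, consider minimizing $\rho Mg(\Sigma)$ subject to

$$\rho M\,\mathrm{tr}(\Sigma B_k^\top B_k)\le\mathbb E\|B_k\xi^\top\|_N^2,\qquad\rho Mz_j^\top\Sigma z_j\le\rho\,\mathbb E\|\xi z_j\|^2.$$

Let $\gamma>0$ be the smallest eigenvalue of $\Gamma$. Then $\mathbb E\|\xi z\|^2\ge\gamma M\|z\|^2$, and by (2),

$$\mathbb E\|B\xi^\top\|_N^2=\sum_i\mathbb E\langle N_i^\top B,\xi\rangle^2\ge\gamma\rho M\|B\|_{\rm Fro}^2.$$

So $\Sigma=\gamma I/2$ is strictly feasible.

A multiplier $t/2\ge0$ can be absorbed by scaling the corresponding $B_k$ or $z_j$ by $\sqrt t$. Hence (8) says that every value of the dual function is at most $g(\Gamma)$. By Slater's theorem and compactness, some feasible $\Sigma$ lies in the compact set $\{\Sigma:\rho Mg(\Sigma)\le g(\Gamma)\}$.

This holds for every finite family of constraints. By the finite intersection property, one $\Sigma$ in that set satisfies all of them. This $\Sigma$ has properties (a)–(c). □

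**Lemma 3** *Let $\xi$ be a centered Gaussian $M\times H$ matrix with covariance $\Gamma\succ0$. There is a centered Gaussian $\xi'$ with independent columns and covariance $\Gamma'\preceq\Gamma$ such that $\mathrm{KL}(\xi'\|p(A))\le H\,\mathrm{KL}(\xi\|p(A))$.*

(Proof) Since $C_A$ is diagonal, we may assume $C_A=I$. Group the coordinates by columns, and minimize $g(\Gamma')$ over block-diagonal $\Gamma'\succ0$ subject to $\Gamma'\preceq\Gamma$. This program is strictly feasible, and its minimum is attained. By (4), its dual function at the multiplier $P/2\succeq0$ is

$$\tfrac12\sum_h\log|I+P_{hh}|-\tfrac12\mathrm{tr}(P\Gamma).$$

Write $P=Z^\top Z$ with column blocks $Z=(Z_1,\dots,Z_H)$. Concavity of the log-determinant gives

$$\sum_h\log|I+P_{hh}|=\sum_h\log|I+Z_hZ_h^\top|\le H\log|I+ZZ^\top/H|=H\log|I+P/H|.$$

By (4) applied to $P/H$, the dual function is at most $Hg(\Gamma)$. Slater's theorem completes the proof. □

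**(Proof of Theorem 1)** Both Lemmas 2 and 3 also apply to $\eta$, by transposing the model.

*The factor $H$.* Keep the means of $r$, and replace $\xi$ and $\eta$ as in Lemma 3. Adding independent centered noise to either factor cannot decrease $V_N$, so reducing the covariances cannot increase it. Therefore $F_0$ is unchanged and $D(r')\le HD(r)$.

*The factor $1/\rho$.* Apply Lemma 2 to $\xi$ and $\eta$ to obtain $\Sigma_A$ and $\Sigma_B$. Let $r''$ be the homogeneous distribution with these covariances and the means of $r$. Then

$$\begin{aligned}V_{\rm Fro}(r'')&=M\,\mathrm{tr}(\Sigma_A\widehat B^\top\widehat B)+L\,\mathrm{tr}\big(\Sigma_B(\widehat A^\top\widehat A+M\Sigma_A)\big)\\&\le M\,\mathrm{tr}(\Sigma_A\widehat B^\top\widehat B)+\mathbb E_{r_A}\big[L\,\mathrm{tr}(\Sigma_BA^\top A)\big]\\&\le\rho^{-1}V_N(r).\end{aligned}$$

The first inequality is (c). The second follows from (3), using (b) for $\xi$ at $\widehat B$, and (b) for $\eta$ at each fixed value of $A$.

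Now apply Lemma 1 to $r''$ with $\tau=\sigma^{-2}$, and call the result $r'$. Using (1), the last display and (a), we get

$$F(r')\le\frac1{2\sigma^2}\sum_i(y_i-\langle N_i,U(r)\rangle)^2+R_{\sigma^{-2}}(r')\le F_0(r)+\rho^{-1}D(r).\tag{9}$$

The second inequality in (5) holds because $F_0\ge0$ and $\kappa\ge1$. □

Applying Theorem 1 to a global VB solution $r^{\rm VB}$ compares the two optima.

**Corollary 1** *In the model of Section 2.1,*

$$F^{\rm simple}-F^{\rm VB}\le(\kappa-1)D(r^{\rm VB}),\qquad F^{\rm simple}\le\kappa F^{\rm VB}.$$

*Since $\kappa$ does not depend on the priors, the second inequality also holds in the empirical Bayesian scenario, where both sides are minimized over diagonal $C_A,C_B$ at fixed $\sigma$.*

The analytic solution of [10–12], which is a reweighted singular value decomposition, also inherits a guarantee.

**Corollary 2** *For a pattern with $\rho>0$, the missing entries can be filled in so that a global fully-observed VB solution $r^*$ for the filled matrix satisfies $F(r^*)\le F^{\rm VB}/\rho$.*

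(Proof) Fill in the entries of $U(r^{\rm VB})$. The free energy for the filled matrix is at least $F$ at every distribution. At the $r'$ built from $r^{\rm VB}$, it equals the middle expression of (9). □

## 4 Worst and Favorable Cases with Missing Entries

We first show that Theorem 1 is sharp, then determine when there is no loss, and finally give conditions under which the loss is much smaller than (5) allows.

### 4.1 Optimality of the Constants

**Theorem 2** *Let $1\le s\le H\le L$ be integers, let $\epsilon>0$, and fix any $C_A,C_B$. There are $M$, a pattern of coverage $s/L$, data $Y$ and a noise level $\sigma$ such that*

$$\frac{F^{\rm simple}}{F^{\rm VB}}\ge\frac Hs\Big(1-\Big(\frac{H-1}L\Big)^s\Big)-\epsilon.\tag{10}$$

*This remains true if simpleVB may also optimize its diagonal prior covariances.*

The construction uses the defining property of Reed–Solomon codes. Every nonzero vector in the column space of a Vandermonde matrix has few zeros, so no basis of that space is sparse.

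(Proof) Let $B^*\in\mathbb R^{L\times H}$ have rows $(1,l,\dots,l^{H-1})$. Any $H$ of these rows are linearly independent.

The first $H$ columns of $Y$ are fully observed and equal $B^*$. There are $K$ further columns, where $K$ is a multiple of $\binom Ls$. Each is observed on exactly $s$ rows, every $s$-subset occurs equally often, and the observed values are zero. Thus $M=H+K$ and the coverage is $s/L$. Put $\Lambda=\log(1/\sigma)$, and let $\sigma\to0$ with $K$ fixed.

*Upper bound on $F^{\rm VB}$.* Take independent Gaussian rows as follows.

- The rows of $B$ have the rows of $B^*$ as means, and covariance $\sigma^2I$.
- For $m\le H$, row $m$ of $A$ is $\mathcal N(e_m,\sigma^2I)$.
- For $m>H$, row $m$ of $A$ is $\mathcal N(0,\sigma^2\Pi_m+I-\Pi_m)$. Here $\Pi_m$ is the rank-$s$ orthogonal projector onto the span of the rows of $B^*$ indexed by $\Omega_m$.

Every observed entry has expected squared residual $O(\sigma^2)$. Each direction of variance $\sigma^2$ contributes $\Lambda+O(1)$ to the KL term. Hence

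$$F^{\rm VB}\le(sK+LH+H^2)\Lambda+O(1).\tag{11}$$

*Lower bound on $F^{\rm simple}$.* Put $q=1-\binom{H-1}s/\binom Ls$, so that $q\ge1-((H-1)/L)^s$. We claim that, uniformly over diagonal priors and column-wise independent $r$,

$$F(r)\ge qHK\Lambda-O(\log\Lambda).\tag{12}$$

We may assume $F(r)\le HK\Lambda$. Let $\widehat A_0$ consist of the first $H$ rows of $\widehat A$, and let $\widehat a_h$ be column $h$ of $\widehat A$. Since $F_0\le F$,

$$\|\widehat B\widehat A_0^\top-B^*\|_{\rm Fro}^2\le2\sigma^2HK\Lambda,\qquad\|\widehat a_h\|^2\le2c_{a_h}^2HK\Lambda.$$

The first bound tends to zero. So there is $\delta>0$, depending only on $B^*$, such that for small $\sigma$ every $H\times H$ submatrix of $\widehat B\widehat A_0^\top$ has smallest singular value at least $\delta\sqrt H$. In particular, $\widehat A_0$ is invertible.

Column $h$ of $\widehat B$ equals $(\widehat B\widehat A_0^\top)x_h$, where $x_h=\widehat A_0^{-\top}e_h$. Among any $H$ of its entries, one therefore has modulus at least $\delta\|x_h\|$. Also $(\widehat A_0e_h)^\top x_h=1$, so $\|x_h\|\ge1/\|\widehat a_h\|$. Consequently, all but at most $H-1$ indices $l$ satisfy

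$$c_{a_h}^2\widehat B_{lh}^2\ge\frac{\delta^2}{2HK\Lambda}.\tag{13}$$

Let $v_{mh}$ be the variance of $A_{mh}$. By Hadamard's inequality, $\mathrm{KL}(\xi\|p(A))\ge\sum_{m,h}g(v_{mh}/c_{a_h}^2)$. By column-wise independence, the variance of $(BA^\top)_{lm}$ is at least $\sum_h\widehat B_{lh}^2v_{mh}$. Applying (4) to each $v_{mh}$ gives

$$F(r)\ge D(r)\ge\frac12\sum_{m>H}\sum_{h=1}^H\log\Big(1+\frac{c_{a_h}^2}{\sigma^2}\sum_{l\in\Omega_m}\widehat B_{lh}^2\Big).$$

For each $h$, at least $qK$ of the sets $\Omega_m$ contain an index satisfying (13). Each such pair $(m,h)$ contributes at least $\Lambda-O(\log\Lambda)$, which proves (12).

By (11) and (12), the lower limit of the ratio as $\sigma\to0$ is at least $qHK/(sK+LH+H^2)$. Taking $K$ large proves (10). □

**Corollary 3** *Consider the supremum of $F^{\rm simple}/F^{\rm VB}$ over all matrix sizes, nonempty patterns, data, priors and noise levels.*

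*(i) If the coverage is at least $\rho\in(0,1)$ and $H$ is unrestricted, the supremum is $1/\rho$.*

*(ii) If $H$ is fixed and the coverage is unrestricted, the supremum is $H$.*

*(iii) If $H$ is fixed and the coverage is at least $\rho>0$, the supremum lies between $\frac16\min(H,1/\rho)$ and $\min(H,1/\rho)$.*

(Proof) The upper bounds are Corollary 1. The lower bounds come from (10).

For (i), take $s=\lceil\rho L\rceil$ and $H=L-\lceil\sqrt L\rceil$, and let $L\to\infty$. Then $H/s\to1/\rho$ and $((H-1)/L)^s\le e^{-\rho\sqrt L}$.

For (ii), take $s=1$ and let $L\to\infty$.

For (iii) with $\rho\le1/2$, take $L=2H$ and $s=\lceil2\rho H\rceil$. The main term of (10) is at least $H/(4\rho H+2)\ge\frac16\min(H,1/\rho)$. For $\rho>1/2$, it suffices that the ratio is at least one. □

### 4.2 Patterns with No Loss

**Theorem 3** *Let $H\ge2$. A pattern $\Omega$ satisfies $F^{\rm simple}=F^{\rm VB}$ for all data, priors and noise levels if and only if it is a union of complete blocks $I_k\times J_k$, with the $I_k$ pairwise disjoint and the $J_k$ pairwise disjoint.*

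(Proof) Suppose that $\Omega$ has this form. The KL divergence from a product prior is at least the sum of the divergences of the block marginals. So both problems split into fully-observed blocks, with unobserved rows of the factors left at their priors. Theorem 1 with $\rho=1$ applies to each block.

Otherwise, two rows have observed sets that intersect but differ. After relabeling, $(1,1),(2,1),(2,2)\in\Omega$ and $(1,2)\notin\Omega$. Take $C_A=C_B=I$ and $\sigma=1$. Let $Y_{11}=Y_{22}=2t$ and $Y_{21}=t$, with all other observed values zero.

Choose $u_1,u_2\in\mathbb R^H$ with $\|u_1\|^2=\|u_2\|^2=2$ and $u_1^\top u_2=1$. Take the means $\alpha_j=\beta_j=\sqrt t\,u_j$ for $j=1,2$, all other means zero, and all row covariances $I/t$. This shows $F^{\rm VB}\le4t+O(\log t)$.

Suppose that $F^{\rm simple}=F^{\rm VB}$ for all $t$, and let $r_t$ be a simpleVB minimizer. Its factor $r_A$ is then the unique minimizer of $F$ given $r_B$. So the rows of $A$ are independent, and row $m$ has precision

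$$I+\sum_{l\in\Omega_m}\big(\beta_l\beta_l^\top+\mathrm{Cov}(\text{row }l\text{ of }B)\big).$$

Column-wise independence forces $\sum_{l\in\Omega_m}\beta_l\beta_l^\top$ to be diagonal for every $m$.

Since $F_0(r_t)\le4t+O(\log t)$, the means divided by $\sqrt t$ converge along a subsequence as $t\to\infty$. The limits $\bar\alpha_m,\bar\beta_l$ satisfy

$$\bar\beta_1^\top\bar\alpha_1=\bar\beta_2^\top\bar\alpha_2=2,\qquad\bar\beta_2^\top\bar\alpha_1=1,\qquad\sum_m\|\bar\alpha_m\|^2+\sum_l\|\bar\beta_l\|^2\le8.$$

Equality must hold in $2\bar\beta_j^\top\bar\alpha_j\le\|\bar\alpha_j\|^2+\|\bar\beta_j\|^2$ for $j=1,2$. Hence $\bar\alpha_j=\bar\beta_j$ for $j=1,2$, and all other rows vanish. Thus $\|\bar\beta_1\|^2=\|\bar\beta_2\|^2=2$ and $\bar\beta_1^\top\bar\beta_2=1$.

The conditions for $m=2$ and $m=1$ show that $\bar\beta_2\bar\beta_2^\top$ and $\bar\beta_1\bar\beta_1^\top$ are diagonal. Each vector then lies on a coordinate axis, so $\bar\beta_1^\top\bar\beta_2\in\{0,\pm2\}$. This is a contradiction. □

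### 4.3 Regular Patterns

Let $\|X\|_N^2=\sum_{l,m}W_{lm}X_{lm}^2$ with $W\in[0,1]^{L\times M}$. This covers both missing entries and entry-dependent noise variances $\sigma^2/W_{lm}$. We call $W$ *regular* if all its row averages and column averages equal $\rho>0$.

Given the means of $r$, define

$$P_m=C_A^{-1}+\sigma^{-2}\sum_lW_{lm}\beta_l\beta_l^\top,\qquad Q_l=C_B^{-1}+\sigma^{-2}\sum_mW_{lm}\alpha_m\alpha_m^\top.$$

For regular $W$, their averages are $\bar P=C_A^{-1}+\rho\sigma^{-2}\widehat B^\top\widehat B$ and $\bar Q=C_B^{-1}+\rho\sigma^{-2}\widehat A^\top\widehat A$.

**Theorem 4** *Let $W$ be regular. For every matrix-wise independent $r$, there is a column-wise independent $r'$ with $U(r')=U(r)$ and $F(r')\le F(r)+J$, where*

$$J=\frac12\sum_m\log\frac{|\bar P|}{|P_m|}+\frac12\sum_l\log\frac{|\bar Q|}{|Q_l|}.$$

(Proof) We use the Karcher mean of positive definite matrices $X_1,\dots,X_k$. It is the matrix $G\succ0$ satisfying $\sum_j\log(G^{-1/2}X_jG^{-1/2})=0$, and it always exists [9]. Taking the trace gives $\log|G|=\frac1k\sum_j\log|X_j|$. The inequality $X\succeq I+\log X$ gives $G\preceq\frac1k\sum_jX_j$.

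Let $(X,Z)$ be a random pair whose marginals are uniform on two lists with Karcher means $G$ and $G'$. Then

$$\mathbb E\,\mathrm{tr}(XZ)\ge\mathrm{tr}(GG').\tag{14}$$

This is an instance of Jensen's inequality for barycenters [15], and it can be checked directly. Put $X'=G^{-1/2}XG^{-1/2}$ and $Z'=G'^{-1/2}ZG'^{-1/2}$. Then

$$X'\otimes Z'\succeq I+\log X'\otimes I+I\otimes\log Z'.$$

Taking expectations and conjugating gives $\mathbb E[X\otimes Z]\succeq G\otimes G'$. Evaluating both quadratic forms at $\mathrm{vec}(I)$ gives (14).

Now let $X_m$ and $Z_l$ be the covariances of the rows of $A$ and $B$ under $r$. Put $c=M\log|C_A|+L\log|C_B|-(L+M)H$. By subadditivity of entropy,

$$\begin{aligned}2D(r)-c\ge{}&\sum_m\big[\mathrm{tr}(P_mX_m)-\log|X_m|\big]+\sum_l\big[\mathrm{tr}(Q_lZ_l)-\log|Z_l|\big]\\&+\sigma^{-2}\sum_{l,m}W_{lm}\mathrm{tr}(X_mZ_l),\end{aligned}\tag{15}$$

with equality when the rows are independent.

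Let $G_A,G_B,P_*,Q_*$ be the Karcher means of $(X_m)$, $(Z_l)$, $(P_m)$, $(Q_l)$. By regularity, the distribution $W_{lm}/(\rho LM)$ has uniform marginals. So (14) applies to all three trace sums, and

$$\begin{aligned}2D(r)-c\ge{}&M\big[\mathrm{tr}(P_*G_A)-\log|G_A|\big]+L\big[\mathrm{tr}(Q_*G_B)-\log|G_B|\big]\\&+\sigma^{-2}\rho LM\,\mathrm{tr}(G_AG_B).\end{aligned}\tag{16}$$

Write $G_A^{1/2}\bar PG_A^{1/2}=O\,\mathrm{diag}(d_h)O^\top$, with $O$ orthogonal and $d_h$ nonincreasing. Let $d_h'$ be the nonincreasing eigenvalues of $G_A^{1/2}P_*G_A^{1/2}$. Since $P_*\preceq\bar P$, we have $d_h'\le d_h$. The matrix

$$\Sigma_A=G_A^{1/2}O\,\mathrm{diag}(d_h'/d_h)O^\top G_A^{1/2}$$

therefore satisfies

$$\Sigma_A\preceq G_A,\qquad\mathrm{tr}(\bar P\Sigma_A)=\mathrm{tr}(P_*G_A),\qquad|\Sigma_A|=|G_A|\,|P_*|/|\bar P|.$$

Define $\Sigma_B$ in the same way. Let $r''$ be homogeneous with these covariances and the means of $r$. Comparing the equality case of (15) for $r''$ with (16) gives $D(r'')\le D(r)+J$.

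For homogeneous distributions, regularity gives $V_N=\rho V_{\rm Fro}$. Hence $F$ is the sum of $R_{\rho/\sigma^2}$ and a function of $U$ alone. Applying Lemma 1 to $r''$ finishes the proof. □

To bound $J$, call the means *$\mu$-incoherent* if the orthogonal projectors onto the column spaces of $\widehat A$ and $\widehat B$ have diagonal entries at most $\mu H/M$ and $\mu H/L$, respectively. With $\|\cdot\|$ denoting the spectral norm, put

$$\lambda=\|W-\rho\mathbf 1\mathbf 1^\top\|,\qquad\nu=1+\rho\sigma^{-2}\max\big(\|\widehat BC_A^{1/2}\|^2,\|\widehat AC_B^{1/2}\|^2\big).$$

**Corollary 4** *Let $W$ be regular.*

*(i) If $|W_{lm}-\rho|\le\epsilon\rho$ for all $l,m$, with $0<\epsilon<1$, then for all data,*

$$F^{\rm simple}-F^{\rm VB}\le\frac{(L+M)H}4\log\frac1{1-\epsilon^2}.$$

*(ii) If the means of $r$ are $\mu$-incoherent, then*

$$F^{\rm simple}-F(r)\le J\le\frac{(1+2\log\nu)\,\mu H^2\lambda^2}{4\rho^2}\Big(\frac1L+\frac1M\Big).$$

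(Proof) We bound the first sum in $J$; the second is symmetric. Put $u_l=\sigma^{-1}\bar P^{-1/2}\beta_l$ and

$$\Delta_m=\bar P^{-1/2}P_m\bar P^{-1/2}-I=\sum_l(W_{lm}-\rho)u_lu_l^\top.$$

Then $\sum_m\Delta_m=0$. The quantity to be bounded is $-\frac12\sum\log(1+x)$, where $x$ runs over the $MH$ eigenvalues of the $\Delta_m$. These eigenvalues sum to zero.

(i) Since $\rho\sum_lu_lu_l^\top\preceq I$, all $x$ lie in $[-\epsilon,\epsilon]$. Bounding $\log(1+x)$ from below by its chord gives $\sum\log(1+x)\ge\frac{MH}2\log(1-\epsilon^2)$.

(ii) We have $\bar P\preceq\nu C_A^{-1}\preceq\nu P_m$, so $1+x\ge1/\nu$. On this range,

$$x-\log(1+x)\le(\tfrac12+\log\nu)\,x^2.$$

This is standard for $x\ge0$. For $x=-a<0$, the left side equals $a^2\sum_{j\ge0}a^j/(j+2)$, which is at most $a^2(\frac12-\log(1-a))$.

Next, $\rho\|u_l\|^2$ is at most the $l$-th diagonal entry of the projector for $\widehat B$, and these entries sum to at most $H$. Applying the definition of $\lambda$ to each matrix entry of the $\Delta_m$ gives

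$$\sum x^2=\sum_m\|\Delta_m\|_{\rm Fro}^2\le\lambda^2\sum_l\|u_l\|^4\le\frac{\lambda^2\mu H^2}{\rho^2L}.$$

Combining the last two displays proves the claim. □

For example, let $L=M$ and $\lambda\le2\sqrt{\rho L}$, as for a bipartite Ramanujan graph. The bound in (ii) is then at most $2(1+2\log\nu)\mu H^2/\rho$. This is a bound on the total loss, and the matrix size enters it only through $\mu$ and $\log\nu$. Moreover, $\nu\le1+2\rho\sigma^{-2}\|C_AC_B\|F(r)$, because $F_0\le F$.

## 5 Conclusion and Discussion

We have extended the column-wise independence theorem of [10] from full observation to arbitrary linear observations with Gaussian noise. The constraint multiplies the free energy by at most $\min(H,1/\rho)$, and each of the two constants is optimal over all matrix sizes.

The factor $1/\rho$ also holds for some non-Gaussian noise. Let $\ell\ge0$ be a twice continuously differentiable negative log-likelihood of $BA^\top$ whose Hessian satisfies

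$$\|X\|_N^2\le\sigma^2\nabla^2\ell[X,X]\le\|X\|_{\rm Fro}^2$$

at every point. Taylor's theorem gives

$$\ell(U)+\frac{V_N}{2\sigma^2}\le\mathbb E\,\ell(BA^\top)\le\ell(U)+\frac{V_{\rm Fro}}{2\sigma^2}.$$

So (9) holds with $\ell(U)$ in place of the squared residuals, and again $F^{\rm simple}\le F^{\rm VB}/\rho$.

Our results have limits. They compare free energies, and do not bound the distance between the two optimal estimators. Corollary 2 does not say how to find the filled matrix. The examples of Theorem 2 use $M\gg L$ and small noise, and for fixed $H$ and $\rho$ we determine the worst ratio only within a factor of six. Corollary 4(ii) bounds $F^{\rm simple}-F^{\rm VB}$ only when a global VB solution has incoherent means. Proving that property under a statistical model for the data remains open.
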